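\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\poly}{poly}

\title{Learning Gaussian Graphical Models with Hidden Variables\\ from Snapshots of a Glauber Trajectory}
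\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Gaussian graphical model that evolves by Glauber dynamics, when only some variables are observed and only at times $0,\tau,2\tau,\ldots$. We prove that a single observed variable, sampled at any lag $\tau$, determines its entire connected component: the number of hidden variables, the graph and the weights, up to renaming and rescaling the hidden variables. This holds for every positive definite precision matrix. The analogous statement is false for i.i.d.\ samples and for Langevin dynamics.

We also give finite-sample guarantees that do not involve the mixing time. Suppose that degrees are bounded, every vertex is within bounded distance of an observed one, and two local non-degeneracy conditions hold. Then $O(\log n)$ snapshots and nearly quadratic time recover the whole graph, hidden vertices included. When nothing is hidden, a trajectory of length $\poly(d,1/\alpha,\tau)\log n$ suffices for every model of degree $d$ and edge strength $\alpha$. These bounds are for a chain started at zero or at stationarity. Other starting points cost an additive term equal to their energy.

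The proof has three parts. We construct one update sequence whose observed covariance can be decoded layer by layer. We reach this sequence from the snapshots by analytic continuation in time. Finally, we show that statistics of increments concentrate at a rate independent of the spectral gap.
\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{Gaussian graphical model} (GGM) on a set $V$ of $n$ vertices is a distribution $\cN(0,\Theta^{-1})$, together with the graph whose edges are the pairs $u\neq v$ with $\Theta_{uv}\neq0$. Missing edges are conditional independences, and \emph{structure learning} is the problem of finding the graph from data.

For i.i.d.\ data, $O(d\log n/\alpha^2)$ samples suffice when the degree is at most $d$ and the normalized edge weights are at least $\alpha$ \cite{MVL20}. The algorithm behind this bound searches over all neighborhoods. Shen, Wu, Majid and Moitra \cite{SWMM26} showed that the search can be avoided if the data are a trajectory of Glauber dynamics. Their algorithm runs in polynomial time and needs a trajectory of length $O(d^3\log n/\alpha^5)$, however slowly the chain mixes.

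That algorithm relies on a very detailed view of the system. It waits for a particular sequence of four updates inside a window too short for the neighboring variables to move. Measured time series usually fall short of this in two ways. They are recorded at a fixed rate, so that many updates take place between measurements. They also omit variables. For i.i.d.\ data, omitted variables cause an information-theoretic obstruction. The observed variables are again Gaussian, and any covariance matrix can be explained by many different hidden graphs, or by none. Recovery of latent structure has therefore required assumptions such as incoherence or a tree-like graph.

We ask how much of the power of dynamics survives both losses.
\begin{quote}
\emph{Can a GGM, including the part that is never observed, be learned from infrequent snapshots of some of its variables, without waiting for the chain to mix?}
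\end{quote}
We show that nothing is lost as far as identifiability is concerned, even if only one variable is observed. For sparse models we turn this into learning guarantees that need only logarithmically many snapshots.

\subsection{Results}

For a positive definite $\Theta$, write $\sigma_v=\Theta_{vv}^{-1/2}$ for the \emph{scale} of $v$, and $\Gamma_{uv}=\sigma_u\sigma_v\Theta_{uv}$ for the \emph{normalized precision matrix}. We write $\Gamma[S]$ for the principal submatrix on $S$, and $B_r(A)$ for the set of vertices within graph distance $r$ of $A$. Following \cite{SWMM26}, the model is \emph{$(\alpha,d)$-sparse} if all degrees are at most $d$ and $|\Gamma_{uv}|\ge\alpha$ on every edge.

\begin{definition}[Snapshots of Glauber dynamics]
Every vertex has an independent Poisson clock of rate $1$. When the clock of $v$ rings, the current state $Y$ is updated by
\[
Y_v\leftarrow-\sum_{u\ne v}\frac{\Theta_{vu}}{\Theta_{vv}}Y_u+\sigma_v\xi,
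\]
where $\xi$ is a fresh standard Gaussian. Let $Y^{(t)}$ be the state at time $t$. Given a nonempty \emph{observed set} $O\subseteq V$ and a known \emph{lag} $\tau>0$, the \emph{snapshots} are $Y_O^{(0)},Y_O^{(\tau)},Y_O^{(2\tau)},\ldots$. Vertices outside $O$ are \emph{hidden}. The learner sees no clock rings and is not told how many vertices are hidden.
\end{definition}

\begin{definition}[Starting state]
We allow any start $Y^{(0)}\sim\cN(y,\Sigma_0)$ with $0\preceq\Sigma_0\preceq\Theta^{-1}$, independent of the clocks and the noise. Its \emph{energy} is $\cE=y^\top\Theta y$.
\end{definition}

This includes every deterministic start. The stationary start and the start $Y^{(0)}=0$ both have energy zero.

Renaming or rescaling a hidden variable has no effect on the snapshots. We therefore call two models $\Theta,\wt\Theta$ with the same observed set \emph{equivalent} if $\wt\Theta_{\pi(u)\pi(v)}=c_uc_v\Theta_{uv}$ for a bijection $\pi$ between their vertex sets and nonzero numbers $c_v$, where $\pi(o)=o$ and $c_o=1$ for all $o\in O$. Our first result is that there is no other ambiguity.

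\begin{theorem}[Main Theorem (Identifiability)]\label{thm:ident}
Let $\Theta$ and $\wt\Theta$ be positive definite matrices, possibly of different sizes, with a common observed set $O$ that meets every connected component of both graphs. Let $\tau>0$. If the models are not equivalent, then for any starting states the laws of their snapshot sequences are mutually singular.
\end{theorem}

In particular, one scalar time series determines a connected GGM. No sparsity or genericity is assumed. The model may have hidden cycles, hidden leaves, and symmetries.

This information is not contained in the covariances. Compare an observed vertex $o$ with two hidden leaves of weight $a$ to an observed vertex with one hidden leaf of weight $\sqrt2a<1$. The autocovariance $(\Gamma^{-1}e^{-t\Gamma})_{oo}$ is the same in both models. Hence neither i.i.d.\ samples nor stationary Langevin dynamics can distinguish them. Theorem~\ref{thm:ident} uses the fact that Glauber dynamics moves one coordinate at a time, which makes its path a mixture of Gaussians.

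To state the finite-sample results we need a notion of approximate recovery. Let $A\subseteq S\subseteq V$. A matrix $\wh\Gamma$ is an \emph{$\eps$-copy of $\Gamma[S]$ relative to $A$} if there are a bijection $\pi$ from its index set to $S$ and signs $s_v\in\{\pm1\}$, both trivial on $A$, such that for all $u,v$,
\[
|\wh\Gamma_{uv}-s_us_v\Gamma_{\pi(u)\pi(v)}|\le\eps
\qquad\text{and}\qquad
\wh\Gamma_{uv}=0\iff\Gamma_{\pi(u)\pi(v)}=0 .
\]
Thus an $\eps$-copy has exactly the right graph.

\begin{definition}[Regularity]\label{def:regular}
An $(\alpha,d)$-sparse model with observed set $O$ is \emph{$(h,\gamma,\rho)$-regular} if the following hold.
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
\item Every vertex is within distance $h$ of $O$.
\item $\Gamma[S]\succeq\gamma\,\Id$ whenever $|S|\le2(d+1)^{2h}$.
\item For each $o\in O$, the identity is the only automorphism of the graph induced on $B_h(o)$ that fixes its observed vertices and changes every weight $|\Gamma_{uv}|$ by at most $\rho$.
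\end{enumerate}
\end{definition}

\begin{theorem}[Main Theorem (Structure learning)]\label{thm:global}
Fix $d,h$ and $\alpha,\gamma,\rho,\eps,\tau>0$. There are a constant $C$ and an algorithm with the following guarantee. Given
\[
N\ge C\big(\cE+\log(2n/\delta)\big)
\]
snapshots of an $(\alpha,d)$-sparse, $(h,\gamma,\rho)$-regular model, it outputs an $\eps$-copy of $\Gamma$ relative to $O$ with probability at least $1-\delta$. It uses $O(n^2N\log N)$ operations on real numbers.
\end{theorem}

Condition (R2) concerns only sets of bounded size, and it does not bound the mixing time. For example, let $\Theta$ be the Laplacian of a connected graph of maximum degree $d$, plus $\beta\,\Id$ with $0<\beta\le1$. Then $\lambda_{\min}(\Gamma)\to0$ as $\beta\to0$, while every principal submatrix of $\Gamma$ of size $s<n$ has smallest eigenvalue at least $1/((d+1)s^2)$.

Condition (R3) is used only to glue neighborhoods together. The neighborhoods themselves can be learned without it, from a number of snapshots that does not depend on $n$.

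\begin{theorem}[Local learning]\label{thm:local}
Fix $k,d,h$ and $\alpha,\gamma,\eps,\tau>0$. There are a constant $C$ and an algorithm with the following guarantee. Let $A$ be a set of $k$ vertices in an $(\alpha,d)$-sparse model, with $\Gamma[B_h(A)]\succeq\gamma\,\Id$. Given $N\ge C(\cE+\log(2/\delta))$ snapshots of $A$ alone, it outputs an $\eps$-copy of $\Gamma[B_h(A)]$ relative to $A$ with probability at least $1-\delta$. It uses $O(N\log N)$ operations.
\end{theorem}

When every vertex is observed, we need no regularity and obtain polynomial dependence on all parameters.

\begin{theorem}[Structure learning without hidden variables]\label{thm:full}
There is a polynomial-time algorithm that recovers the graph of any $(\alpha,d)$-sparse model with $O=V$, with probability at least $1-\delta$, from the snapshots of a trajectory of length
\[
\poly(d,1/\alpha,1+\tau)\cdot\big(\cE+\log(2n/\delta)\big).
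\]
\end{theorem}

\begin{remark}[Limitations]
The constants in Theorems~\ref{thm:global} and~\ref{thm:local} come from a compactness argument, and we give no explicit bound on them. For each choice of parameters, those two algorithms use a finite lookup table whose existence we prove without constructing it. All three finite-sample bounds depend on the starting energy, while the bound of \cite{SWMM26} does not. We do not improve the dependence on $d$ and $\alpha$ when every update is observed, and we prove nothing new about i.i.d.\ data.
\end{remark}

\subsection{Related work}

\paragraph{GGMs from Glauber dynamics.}
Tirukkonda, Rayas and Dasarathy \cite{TRD25} introduced this problem. The work closest to ours is \cite{SWMM26}, from which we take the model and the idea of extracting weights from designed update patterns. Tirukkonda and Dasarathy \cite{TD26} later obtained the optimal dependence $\alpha^{-2}$ without mixing, by a search over candidate neighborhoods. The mixing-free algorithms in these papers read individual updates and do not address hidden vertices. Table~\ref{tab:compare} compares the guarantees.

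\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllcl@{}}
\toprule
Result & Data & Trajectory length & Hidden graph & Extra assumptions\\
\midrule
\cite{SWMM26} & every update & $O(d^3\log n/\alpha^5)$ & no & none\\
\cite{TD26} & every update & $\wt O(d^4/\alpha^2)$ & no & none (time $n^{O(d)}$)\\
Theorem~\ref{thm:full} & snapshots of $V$ & $\poly(d,1/\alpha,1+\tau)(\cE+\log n)$ & no & none\\
Theorem~\ref{thm:global} & snapshots of $O$ & $C(\cE+\log n)$ & yes & (R1)--(R3)\\
Theorem~\ref{thm:ident} & snapshots of one vertex & no rate & yes & connected\\
\bottomrule
\end{tabular}
\caption{Recovery from one trajectory. The first four rows concern $(\alpha,d)$-sparse models and do not depend on the mixing time.}
\label{tab:compare}
\end{table}

\paragraph{Discrete models from dynamics.}
Bresler, Gamarnik and Shah \cite{BGS18} began the study of structure learning from Glauber dynamics. Gaitonde, Moitra and Mossel showed that dynamics avoids the noisy-parity barrier for Markov random fields \cite{GMM25a}, and that for Ising models it suffices to see the updates that change the state \cite{GMM25b}. These observation models also resolve single events in time.

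\paragraph{Latent variables.}
From i.i.d.\ data, Chandrasekaran, Parrilo and Willsky \cite{CPW12} recover the observed subgraph and the rank of the hidden contribution under incoherence conditions. The hidden graph itself can be recovered for minimal latent trees \cite{CTAW11}, and for graphs of large girth with correlation decay \cite{AV13}. Jalali and Sanghavi \cite{JS12} use a sparse plus low-rank decomposition for linear diffusions with latent factors. The idea that non-Gaussianity can restore identifiability appears in work on autoregressions that are subsampled \cite{Gong15} or partially observed \cite{Geiger15}, under further structural assumptions. There the noise is assumed to be non-Gaussian. In our setting the noise is Gaussian, and the non-Gaussianity comes from the unobserved order of updates. Theorem~\ref{thm:ident} can also be compared with watching a random walk from one vertex, where the return times carry spectral information but do not determine the graph \cite{BKLRT06}.

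\section{Technical Overview}

We first explain how to read a model from a single update sequence. We then explain how snapshots give access to that sequence, and why the relevant statistics can be estimated without mixing.

\paragraph{Updates are projections.}
Choose unit vectors $u_v$ with Gram matrix $\Gamma$. In suitable coordinates the stationary state is a standard Gaussian vector, and an update at $v$ resamples its component along $u_v$. Fix the sequence of updated vertices, which we call a \emph{word}. The jumps are then jointly Gaussian. The covariance of a jump at $b$ with a later jump at $a$ is $-\ip{u_a}{\Pi u_b}$, where $\Pi$ is the product of the projections $P_v=\Id-u_vu_v^\top$ for the updates in between.

\paragraph{A hidden update reveals its neighbors.}
Suppose one hidden vertex $v$ updates between two sweeps of the observed vertices. From the covariances we learn
\[
\ip{u_a}{P_vu_b}=\Gamma_{ab}-\Gamma_{av}\Gamma_{vb}
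\]
for all observed $a,b$. This gives the weights from $v$ to the observed set, up to a common sign. If $\Gamma_{av}\ne0$, then $u_v=(u_a-P_vu_a)/\Gamma_{av}$. So we can also compute the covariances that involve the jump at $v$, as if that jump had been observed. We would like to repeat this and move outward one layer at a time.

\paragraph{Keeping track of names.}
The obstacle is that hidden jumps come without names. Several hidden vertices may look the same from the observed set. After a deeper vertex has updated, we must decide which of them is which. Otherwise we cannot tell whether two deeper vertices are attached to the same neighbor.

Positivity resolves this. Sweep the entire known ball immediately before and after the deeper update, naming its vertices arbitrarily each time. On the span of the ball, the update acts as a positive definite operator. If the two namings differ, what we measure is this operator multiplied by an orthogonal map. Uniqueness of the polar decomposition identifies that map, so the names can be matched. A recursively nested word applies this argument to every layer at once.

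\paragraph{From snapshots to words.}
At a large lag, we essentially never see a prescribed short word between snapshots. However, the dynamics is reversible. The characteristic function of successive increments is therefore a bounded holomorphic function of the interval lengths on a product of half-planes, and its values at multiples of $\tau$ determine it. One of its Taylor coefficients at zero is a finite sum of Gaussian characteristic functions, with one term for each word. This recovers the set of covariances of all words. Far-away vertices do not affect low-order Taylor coefficients, so a compactness argument gives stability uniformly in $n$.

\paragraph{Concentration without mixing.}
The state can have arbitrarily large variance and long memory. In contrast, for any word, the covariance matrix of the full sequence of jumps has norm at most $4$. Conditionally on the clocks, Gaussian concentration therefore applies to averages over time windows. At stationarity, the conditional mean for a window depends only on the clocks in that window, so these means are i.i.d. A potential function controls the effect of a non-stationary start.

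\paragraph{Learning without hidden variables.}
The increment of the normalized state over a window of length $L$ has inverse covariance within $1/(2L)$ of $\Gamma/2$, and its condition number is $O(dL)$. Differencing thus replaces an arbitrarily ill-conditioned model by a nearby well-conditioned one. An $\ell_1$-constrained regression on the increments then finds the graph.

\section{Preliminaries}

\subsection{Glauber dynamics as a product of projections}

The description of Gaussian Gibbs sampling by orthogonal projections is classical; see \cite{Amit91}. Let $X_v=Y_v/\sigma_v$ be the normalized state. Choose unit vectors $u_v\in\R^n$ with $\ip{u_v}{u_{v'}}=\Gamma_{vv'}$, and put $Z=\sum_vX_vu_v$. An update at $v$ changes $X_v$ by the \emph{jump}
\begin{equation}\label{eq:update}
J=\xi-\ip{u_v}{Z},\qquad\text{so that}\qquad Z\leftarrow Z+Ju_v=P_vZ+\xi u_v,
\end{equation}
where $P_v=\Id-u_vu_v^\top$. The stationary law of $Z$ is $\cN(0,\Id)$, and each individual update preserves it. Our starting states correspond to $Z_0\sim\cN(z,\Xi)$ with $\|z\|^2=\cE$ and $0\preceq\Xi\preceq\Id$.

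A \emph{Gram matrix} will mean a positive semidefinite matrix with unit diagonal. Rule \eqref{eq:update} defines a jump process for every Gram matrix, including singular ones. We call the process \emph{stationary} if $Z_0\sim\cN(0,\Id)$. The \emph{schedule} is the collection of all clock rings, and a \emph{word} is a finite sequence of vertices.

\begin{lemma}\label{lem:jumps}
Apply the updates of a fixed word $w_1\cdots w_K$, and let $J_1,\ldots,J_K$ be the jumps. They are jointly Gaussian, with covariance matrix at most $4\,\Id$. In the stationary case they are centered, $\E J_k^2=2$, and
\[
\E[J_kJ_l]=-\ip{u_{w_k}}{P_{w_{k-1}}\cdots P_{w_{l+1}}u_{w_l}}\qquad(l<k).
\]
\end{lemma}
\begin{proof}
Let $D$ be the lower triangular matrix with entries $\Gamma_{w_kw_l}$ for $l\le k$. By \eqref{eq:update}, $(DJ)_k=\xi_k-\ip{u_{w_k}}{Z_0}$. The covariance of this vector is at most $\Id+(\Gamma_{w_kw_l})_{k,l}=D+D^\top$. Hence the covariance of $J$ is at most $D^{-1}+D^{-\top}$. Since $D+D^\top\succeq\Id$, we have $\|Dx\|\|x\|\ge x^\top Dx\ge\|x\|^2/2$. Thus $\|D^{-1}\|\le2$, which proves the first claim.

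In the stationary case, the state $Z_l$ after $l$ updates is standard Gaussian. Therefore $\E J_l^2=2$ and
\[
\E[Z_lJ_l]=\E\big[(P_{w_l}Z_{l-1}+\xi_lu_{w_l})(\xi_l-\ip{u_{w_l}}{Z_{l-1}})\big]=u_{w_l}.
\]
Later noise is independent of $J_l$, so $\E[Z_{k-1}J_l]=P_{w_{k-1}}\cdots P_{w_{l+1}}u_{w_l}$. Now use $J_k=\xi_k-\ip{u_{w_k}}{Z_{k-1}}$.
\end{proof}

\subsection{Observed increments}

Fix a Gram matrix $\Gamma$, a nonempty set $A$ of vertices, and positive scales $(\sigma_a)_{a\in A}$. We suppress $A$ and the scales from the notation. Both of the following definitions refer to the stationary process.

For a word $w$ of length $K$, its \emph{observed covariance} $\cC_\Gamma(w)$ is the covariance matrix of
\[
\big(\sigma_aJ_k\mathbf 1\{w_k=a\}\big)_{k\le K,\ a\in A}.
\]
For $t\in(0,\infty)^p$, consider consecutive time intervals of lengths $t_1,\ldots,t_p$. Let $\Delta_{ja}$ be the sum of the jumps at $a$ in the $j$th interval. For $\lambda\in(\R^A)^p$, put
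\[
\phi_\Gamma(t,\lambda)=\E\exp\Big(i\sum_{j,a}\lambda_{ja}\sigma_a\Delta_{ja}\Big).
\]
This is real by symmetry. By Lemma~\ref{lem:jumps} and dominated convergence, it is continuous in $\Gamma$ and the scales. It does not change if we add isolated vertices outside $A$, which we call \emph{padding}. The \emph{snapshot statistics} are the numbers
\[
\phi_\Gamma(\lambda)=\phi_\Gamma\big((\tau,\ldots,\tau),\lambda\big),\qquad\lambda\in(\mathbb Q^A)^p,\quad p\ge1 .
\]

\begin{lemma}\label{lem:moments}
Let $\Gamma\succ0$ and $L\ge1$. At stationarity, the covariance $G$ of $\Delta=X^{(L)}-X^{(0)}$ satisfies
\[
2(\Gamma+\Id/L)^{-1}\preceq G\preceq2\Gamma^{-1},\qquad1\le G_{vv}\le2L .
\]
Moreover, $\E\Delta_v^4\le96L^2$ for every $v$.
\end{lemma}
\begin{proof}
The drift of $X$ is $-\Gamma X$, so $\E[X^{(L)}\mid X^{(0)}]=e^{-L\Gamma}X^{(0)}$ and $G=2\Gamma^{-1}(\Id-e^{-L\Gamma})$. The matrix bounds and $G_{vv}\le 2L$ follow from $x/(1+x)\le1-e^{-x}\le\min\{1,x\}$. Since $(M^{-1})_{vv}\ge1/M_{vv}$ for $M\succ0$, we get $G_{vv}\ge2/(1+1/L)\ge1$.

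Given a schedule with $q$ updates at $v$, the variable $\Delta_v$ is a centered Gaussian of variance at most $4q$ by Lemma~\ref{lem:jumps}. Hence $\E\Delta_v^4\le48\,\E q^2=48(L^2+L)\le 96L^2$.
\end{proof}

\subsection{Standard tools}

Besides the inequalities of Hoeffding and Paley--Zygmund and Montel's theorem, we use two classical facts.

\begin{fact}[Gaussian concentration \cite{BLM13}]\label{fact:gauss}
If $J$ is Gaussian with covariance at most $v\,\Id$ and $f$ is $\ell$-Lipschitz, then $\Prob[|f(J)-\E f(J)|>x]\le2\exp(-x^2/(2v\ell^2))$.
\end{fact}

\begin{fact}[Blaschke condition \cite{Rudin87}]\label{fact:blaschke}
A bounded holomorphic function on $\{\operatorname{Re}z>0\}$ that vanishes at $\tau,2\tau,3\tau,\ldots$ is identically zero.
\end{fact}

\section{Recovering the Model from a Single Word}

This section contains the algebraic core of the paper. Throughout, $\Gamma$ and $\wt\Gamma$ are Gram matrices whose index sets contain $A$, with scales $\sigma$ and $\wt\sigma$ on $A$. We write $B_r$ and $\wt B_r$ for their balls of radius $r$ around $A$.

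\begin{theorem}[Word decoding]\label{thm:word}
Suppose that $\Gamma[B_h]$ and $\wt\Gamma[\wt B_h]$ are nonsingular and have at most $b$ rows. Suppose also that for every $K\le(b+1)^{h+1}$,
\[
\{\cC_\Gamma(w):|w|=K\}=\{\cC_{\wt\Gamma}(\wt w):|\wt w|=K\}.
\]
Then $\sigma=\wt\sigma$, and $\wt\Gamma[\wt B_h]$ is a $0$-copy of $\Gamma[B_h]$ relative to $A$.
\end{theorem}

Section~\ref{ss:remove} shows how to remove known projections from a product. Section~\ref{ss:probe} constructs the word we use, and Section~\ref{ss:decode} decodes it.

\subsection{Removing known projections}\label{ss:remove}

Let $y_1,\ldots,y_K$ be unit vectors and let $I\subseteq[K]$. For $l<k$, let $\Pi^I_{kl}$ be the product of the projections $\Id-y_jy_j^\top$ over $l<j<k$ with $j\notin I$. In all products of projections, later positions stand on the left unless we say otherwise. Put $E^I_{kl}=\ip{y_k}{\Pi^I_{kl}y_l}$.

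\begin{lemma}\label{lem:remove}
If $I\subseteq I'$, then the numbers $E^I_{kl}$ with $l<k$ in $I'$ determine the numbers $E^{I'}_{kl}$ with $l<k$ in $I'$.
\end{lemma}
\begin{proof}
Start from $\Pi^{I'}_{kl}$ and insert the projections at the positions $j\in I'\setminus I$ between $l$ and $k$, in increasing order of $j$. The insertion at $j$ subtracts $\Pi^{I'}_{kj}y_jy_j^\top\Pi^I_{jl}$, and the final result is $\Pi^I_{kl}$. Therefore
\[
E^{I'}_{kl}=E^I_{kl}+\sum_{j\in I'\setminus I,\ l<j<k}E^{I'}_{kj}E^I_{jl}.
\]
The claim follows by induction on $k-l$.
\end{proof}

\subsection{The probing word}\label{ss:probe}

Let $W_0$ list the vertices of $A$ once each. If $v_1,\ldots,v_q$ are the vertices of $B_{r+1}\setminus B_r$, define
\[
W_{r+1}=W_r\,v_1\,W_r\,v_2\cdots W_r\,v_q\,W_r .
\]
We use the word $w=W_h$. Since $|W_{r+1}|+1=(q+1)(|W_r|+1)$, its length is less than $(b+1)^{h+1}$.

For every $r\le h$, the word $w$ consists of copies of $W_r$, with exactly one letter between consecutive copies. Each copy contains every vertex of $B_r$ and no other vertex. Each letter between copies lies in $B_h\setminus B_r$.

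Let $I_r=\{k:w_k\in B_r\}$. We call the remaining positions \emph{$r$-separators}. An \emph{$r$-run} is a set of $r$-separators that are consecutive among the $r$-separators. We allow the empty run. A nonempty $r$-run has a full copy of $W_r$ immediately before its first position and immediately after its last.

\subsection{Decoding layer by layer}\label{ss:decode}

\begin{proof}[Proof of Theorem~\ref{thm:word}]
The statement is symmetric in the two matrices. We may therefore assume that
\begin{equation}\label{eq:lex}
(|B_0|,\ldots,|B_h|)\ge(|\wt B_0|,\ldots,|\wt B_h|)\quad\text{in lexicographic order}.
\end{equation}
Let $w$ be the probing word of $\Gamma$. Choose a word $\wt w$ of the same length with $\cC_{\wt\Gamma}(\wt w)=\cC_\Gamma(w)$. Let $\wt u_v$ be unit vectors with Gram matrix $\wt\Gamma$. We are free to replace $\wt u_v$ by $-\wt u_v$ for $v\notin A$, and this does not change any projection.

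We prove by induction on $r\le h$ that, after such sign changes, there is a bijection $\pi:B_r\to\wt B_r$ fixing $A$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $\wt w_k=\pi(w_k)$ for $k\in I_r$, and $\wt w_k\notin\wt B_r$ for $k\notin I_r$.
\item Let $\Pi$ and $\wt\Pi$ be the products of the projections along an $r$-run in $w$ and in $\wt w$. Then
\[
\ip{u_a}{\Pi u_{a'}}=\ip{\wt u_{\pi(a)}}{\wt\Pi\,\wt u_{\pi(a')}}\qquad\text{for all }a,a'\in B_r .
\]
\end{enumerate}
For $r=h$ and the empty run, (b) says that the two matrices are $0$-copies.

\paragraph{Base case.}
The diagonal entry of $\cC_\Gamma(w)$ at $(k,a)$ is $2\sigma_a^2\mathbf 1\{w_k=a\}$. This gives $\sigma=\wt\sigma$ and (a) for $r=0$. By Lemma~\ref{lem:jumps}, the sequences $(u_{w_k})$ and $(\wt u_{\wt w_k})$ have the same values of $E^\varnothing_{kl}$ for $l<k$ in $I_0$. By Lemma~\ref{lem:remove}, they have the same values of $E^{I_0}_{kl}$. Taking $l$ and $k$ in the same copy of $W_0$ gives (b) for the empty run. Taking them in the copies on either side of a nonempty run gives (b) for that run.

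Now assume (a) and (b) for some $r<h$.

\paragraph{Step 1: locating the next layer.}
Let $k$ be an $r$-separator. Apply (b) to the run $\{k\}$ and to the empty run, and subtract. This gives
\[
\ip{u_a}{u_{w_k}}\ip{u_{w_k}}{u_{a'}}=\ip{\wt u_{\pi(a)}}{\wt u_{\wt w_k}}\ip{\wt u_{\wt w_k}}{\wt u_{\pi(a')}}\qquad(a,a'\in B_r).
\]
So we can choose $y_k\in\{\pm\wt u_{\wt w_k}\}$ such that
\begin{equation}\label{eq:signature}
\ip{\wt u_{\pi(a)}}{y_k}=\Gamma_{aw_k}\qquad\text{for all }a\in B_r .
\end{equation}
In particular, $w_k$ has a neighbor in $B_r$ exactly when $\wt w_k$ has a neighbor in $\wt B_r$. Together with (a), this shows that
\begin{equation}\label{eq:positions}
\wt w_k\in\wt B_{r+1}\iff k\in I_{r+1}.
\end{equation}
For $k\in I_r$, set $y_k=\wt u_{\wt w_k}$.

\paragraph{Step 2: treating the next layer as observed.}
Let $k\in I_{r+1}\setminus I_r$, and choose $a\in B_r$ with $\Gamma_{aw_k}\ne0$. By \eqref{eq:signature},
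\[
u_{w_k}=\frac{u_a-P_{w_k}u_a}{\Gamma_{aw_k}},\qquad
y_k=\frac{\wt u_{\pi(a)}-\wt P_{\wt w_k}\wt u_{\pi(a)}}{\Gamma_{aw_k}} .
\]
Take $l<k$ in $I_{r+1}$, and substitute these identities into $E^{I_r}_{kl}$ at each endpoint that lies outside $I_r$. Each substitution either keeps the run between $l$ and $k$ or extends it by that endpoint. We obtain a linear combination of at most four quantities of the form in (b), with the same coefficients in both models.

Hence the sequences $(u_{w_k})$ and $(y_k)$ have the same values of $E^{I_r}_{kl}$ on $I_{r+1}$. By Lemma~\ref{lem:remove},
\begin{equation}\label{eq:next}
(u_{w_k})\text{ and }(y_k)\text{ have the same values of }E^{I_{r+1}}_{kl}\text{ for all }l<k\text{ in }I_{r+1}.
\end{equation}

\paragraph{Step 3: naming the vertices within one copy.}
Consider the $c$th copy of $W_{r+1}$ in $w$. For $v\in B_{r+1}$, let $y^c_v=y_k$, where $k$ is a position of $v$ in this copy. This is well defined: a vertex outside $B_r$ occurs once in the copy, and a vertex $v\in B_r$ always gives $\wt u_{\pi(v)}$.

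The copy contains no $(r+1)$-separator. So \eqref{eq:next} says that the vectors $y^c_v$ have Gram matrix $\Gamma[B_{r+1}]$, and they are therefore linearly independent. By \eqref{eq:positions}, they are signed vectors of distinct vertices of $\wt B_{r+1}$. Thus $|B_{r+1}|\le|\wt B_{r+1}|$. The balls of smaller radius have equal sizes by induction, so \eqref{eq:lex} forces equality.

Let $U$ be the span of $\{u_v:v\in B_{r+1}\}$ and let $\wt U$ be the span of $\{\wt u_v:v\in\wt B_{r+1}\}$. We have shown that the latter set is a basis of $\wt U$, and that
\[
Q_c:U\to\wt U,\qquad Q_cu_v=y^c_v,
\]
is a surjective isometry for every $c$.

\paragraph{Step 4: the names agree across copies.}
Let $k$ be the position between copies $c$ and $c+1$. Let $M$ be the compression of $P_{w_k}$ to $U$, and let $\wt M$ be the compression of $\wt P_{\wt w_k}$ to $\wt U$. Both are positive semidefinite. Moreover, $M$ is positive definite. Indeed, $w_k\in B_h\setminus B_{r+1}$ and $\Gamma[B_h]$ is nonsingular, so $u_{w_k}\notin U$.

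Applying \eqref{eq:next} with one position in each of the two copies gives
\[
M=Q_{c+1}^*\wt MQ_c=QS,\qquad\text{where }Q=Q_{c+1}^*Q_c,\quad S=Q_c^*\wt MQ_c .
\]
Here $Q$ is orthogonal and $S\succeq0$. Then $M^2=M^*M=S^2$, so $S=M$. Since $M$ is invertible, $Q=\Id$. Thus $Q_{c+1}=Q_c$.

It follows that $y^c_v$ does not depend on $c$. For $v\in B_{r+1}\setminus B_r$, define $\pi(v)$ to be the unique vertex of $\wt B_{r+1}$ with $y^c_v=\pm\wt u_{\pi(v)}$. Change the sign of $\wt u_{\pi(v)}$ if necessary, so that $y^c_v=\wt u_{\pi(v)}$. Property (a) at level $r+1$ now follows from \eqref{eq:positions}. Property (b) follows from \eqref{eq:next}, as in the base case.
\end{proof}

\section{From Snapshots to Words}

We now show that finitely many snapshot statistics determine a neighborhood approximately, uniformly over models of all sizes. Fix $k,d,h,\tau$ and $\alpha,\gamma,\kappa>0$. Let $\mathcal M$ be the class of $(\alpha,d)$-sparse models that contain $A=\{1,\ldots,k\}$ and satisfy $\Gamma[B_h(A)]\succeq\gamma\,\Id$ and $\sigma_a\in[\kappa,2]$ for all $a\in A$.

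\begin{theorem}[Stability]\label{thm:stable}
For every $\eps>0$ there are $\eta>0$ and a finite set $\mathcal L$ of rational frequency vectors with the following property. If two models in $\mathcal M$ satisfy $|\phi_\Gamma(\lambda)-\phi_{\wt\Gamma}(\lambda)|\le\eta$ for all $\lambda\in\mathcal L$, then $\wt\Gamma[\wt B_h(A)]$ is an $\eps$-copy of $\Gamma[B_h(A)]$ relative to $A$.
\end{theorem}

Section~\ref{ss:continue} passes from multiples of $\tau$ to all times. Section~\ref{ss:extract} extracts the words from short times. Section~\ref{ss:locality} removes the dependence on far-away vertices and completes the proof.

\subsection{Continuation in time}\label{ss:continue}

\begin{lemma}\label{lem:continue}
Let $(\Gamma_j)$ and $(\wt\Gamma_j)$ be sequences of positive definite Gram matrices, each with its own scales on $A$. Suppose that $\phi_{\Gamma_j}(\lambda)-\phi_{\wt\Gamma_j}(\lambda)\to0$ for every snapshot statistic. Then $\phi_{\Gamma_j}(t,\lambda)-\phi_{\wt\Gamma_j}(t,\lambda)\to0$ for all $p$, all $t\in(0,\infty)^p$ and all $\lambda\in(\mathbb Q^A)^p$.
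\end{lemma}
\begin{proof}
Fix one model, and work in the complex $L^2$ space of its stationary law. The generator of the dynamics is $-H$, where $H=\sum_v(\Id-\mathsf E_v)$ and $\mathsf E_v$ is conditional expectation given all coordinates except $v$. Each $\mathsf E_v$ is an orthogonal projection. So $H$ is bounded, self-adjoint and positive semidefinite, and $\|e^{-zH}\|\le1$ whenever $\operatorname{Re}z\ge0$.

Let $M_l$ be multiplication by $\exp(i\ip{\lambda_l-\lambda_{l+1}}{Y_A})$, with $\lambda_0=\lambda_{p+1}=0$. By the Markov property,
\[
\phi_\Gamma(t,\lambda)=\ip{1}{M_0e^{-t_1H}M_1\cdots e^{-t_pH}M_p1}.
\]
Thus $\phi_\Gamma(\cdot,\lambda)$ extends holomorphically to $\{\operatorname{Re}t_l>0\text{ for all }l\}$, with modulus at most $1$.

Now fix a rational $\lambda$, and let $f_j=\phi_{\Gamma_j}(\cdot,\lambda)-\phi_{\wt\Gamma_j}(\cdot,\lambda)$. At a point $(m_1\tau,\ldots,m_p\tau)$ with positive integers $m_l$, the value of $\phi$ is the snapshot statistic in which $\lambda_l$ is repeated $m_l$ times. So $f_j\to0$ at all these points. By Montel's theorem, every subsequence of $(f_j)$ has a further subsequence converging locally uniformly to a bounded holomorphic function. This limit vanishes at all the points above. Applying Fact~\ref{fact:blaschke} one variable at a time shows that it is zero.
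\end{proof}

\subsection{Extracting the words}\label{ss:extract}

Write $|t|=t_1+\cdots+t_p$.

\begin{lemma}\label{lem:extract}
Let $\Gamma$ and $\wt\Gamma$ be Gram matrices of the same size. Suppose that for every $\lambda\in(\mathbb Q^A)^K$,
\[
\phi_\Gamma(t,\lambda)-\phi_{\wt\Gamma}(t,\lambda)=O(|t|^{K+1})\qquad\text{as }t\to0\text{ in }(0,\infty)^K .
\]
Then $\{\cC_\Gamma(w):|w|=K\}=\{\cC_{\wt\Gamma}(\wt w):|\wt w|=K\}$.
\end{lemma}
\begin{proof}
Let $n$ be the common size. The updates in an interval of length $t_l$ form a given word of length $q$ with probability $e^{-nt_l}t_l^q/q!$. Conditioning on the words in the $K$ intervals expresses $e^{n|t|}\phi_\Gamma(t,\lambda)$ as a power series in $t$ that converges everywhere. The coefficient of $t_1\cdots t_K$ comes from the schedules with exactly one update in each interval, and it equals
\[
\sum_{|w|=K}\exp\big(-\tfrac12\lambda^\top\cC_\Gamma(w)\lambda\big).
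\]
A power series that is $O(|t|^{K+1})$ on the open orthant has no terms of degree at most $K$. So these sums agree for the two matrices at all rational $\lambda$, and by continuity at all $\lambda$.

It remains to note that finite Gaussian mixtures are identifiable \cite{YS68}. Explicitly, choose $\lambda_0$ such that the finitely many distinct matrices $\cC$ in the two sums give distinct values $q_\cC=\lambda_0^\top\cC\lambda_0$. The functions $x\mapsto e^{-x^2q_\cC/2}$ are linearly independent. Taking $\lambda=x\lambda_0$ shows that each matrix occurs equally often in the two sums.
\end{proof}

\subsection{Locality}\label{ss:locality}

\begin{lemma}\label{lem:locality}
If the graph of a Gram matrix $\Gamma$ has degree at most $d$, then for all $R$, $t$ and $\lambda$,
\[
\big|\phi_\Gamma(t,\lambda)-\phi_{\Gamma[B_R(A)]}(t,\lambda)\big|\le2|A|(d+1)^R\,|t|^{R+1}.
\]
\end{lemma}
\begin{proof}
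Use the same clocks on $B_R(A)$ in both processes. Expanding the projections in Lemma~\ref{lem:jumps} writes the conditional covariance of two jumps $l<k$ at vertices of $A$ as a signed sum of products
\[
\Gamma_{w_kw_{j_q}}\cdots\Gamma_{w_{j_2}w_{j_1}}\Gamma_{w_{j_1}w_l},\qquad l<j_1<\cdots<j_q<k .
\]
In a nonzero product, consecutive vertices are equal or adjacent. Suppose such a product involves a vertex outside $B_R(A)$. Then the schedule contains $R+1$ updates, in time order, whose vertices start in $A$ and are consecutively equal or adjacent.

There are at most $|A|(d+1)^R$ such vertex sequences. Each occurs in the schedule an expected $|t|^{R+1}/(R+1)!$ times. If none occurs, the jumps at $A$ have the same conditional law in the two processes. The bound follows because characteristic functions have modulus at most $1$.
\end{proof}

\paragraph{Putting the reduction together.}
\begin{proof}[Proof of Theorem~\ref{thm:stable}]
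Suppose the theorem fails for some $\eps$. Enumerate all rational frequency vectors of all lengths. For every $j$, there are two models in $\mathcal M$ whose first $j$ snapshot statistics agree to within $1/j$, but whose balls of radius $h$ are not $\eps$-copies of each other.

Set $b=k(d+1)^h$ and $R=(b+1)^{h+1}$, and note that $R\ge h$. Restrict each normalized precision matrix to its ball of radius $R$ around $A$, and pad it to size $k(d+1)^R$. Pass to a subsequence on which the zero patterns are constant and the matrices and scales converge. Call the limiting Gram matrices $\Gamma$ and $\wt\Gamma$. Nonzero entries have magnitude at least $\alpha$, so the limits have the same zero patterns as the matrices in the subsequence. Their balls of radius $h$ are nonsingular by the definition of $\mathcal M$, and their scales are positive.

Lemmas~\ref{lem:continue} and~\ref{lem:locality}, together with continuity of $\phi$, give
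\[
|\phi_\Gamma(t,\lambda)-\phi_{\wt\Gamma}(t,\lambda)|\le4k(d+1)^R|t|^{R+1}
\]
for all $t$ and all rational $\lambda$. So Lemma~\ref{lem:extract} applies for every $K\le R$. By Theorem~\ref{thm:word}, the limiting balls of radius $h$ are $0$-copies. Far enough along the subsequence the balls are then $\eps$-copies, which is a contradiction.
\end{proof}

\section{Estimation Without Mixing}

This section estimates stationary expectations of increments from one trajectory. Fix a set $A$ of $k$ vertices and a window of length $L$ divided into $p$ intervals. Let $\Delta\in(\R^A)^p$ be the increments of the normalized state $X_A$ over these intervals. Let $F:(\R^A)^p\to[-1,1]$ be $\ell$-Lipschitz, and let $\overline F$ be the stationary mean of $F(\Delta)$.

Divide the trajectory into $m$ consecutive \emph{blocks}. Each consists of an idle period of length $s$ followed by a window. Let $F_j$ be the value of $F$ on the $j$th window, and let $\wh F=\frac1m\sum_jF_j$.

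\begin{theorem}[Concentration]\label{thm:conc}
There is an absolute constant $C_0$ such that the following holds for every GGM and all $0<\eta,\delta<1$. Put $\Lambda=(1+\ell)^2k^2(1+L)^2/\eta^3$. If
\[
s\ge C_0\Lambda\qquad\text{and}\qquad m\ge C_0\Lambda\big(\cE+\log(2/\delta)\big),
\]
then $|\wh F-\overline F|\le\eta$ with probability at least $1-\delta$.
\end{theorem}

In every application we round $s$ up to a multiple of $\tau$ and use intervals whose lengths are multiples of $\tau$. The estimates then use only snapshots. Section~\ref{ss:forget} controls the effect of the start, Section~\ref{ss:average} proves the theorem, and Section~\ref{ss:scale} deals with the unknown scales.

\subsection{Forgetting the start}\label{ss:forget}

\begin{lemma}\label{lem:decay}
Start from the vector $u_a$, and apply $P_v$ whenever the clock of $v$ rings. Let $e_a(t)$ be the expected squared norm at time $t$. Then $e_a(t)\le1/t$.
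\end{lemma}
\begin{proof}
Write the current vector as $\sum_vx_vu_v$. Its squared norm is $x^\top\Gamma x$, and an update at $v$ subtracts $r=(\Gamma x)_v$ from $x_v$. This changes $x^\top\Gamma x$ by $-r^2$ and changes $\|x\|^2$ by $r^2-2x_vr$. So the potential $\Psi=\|x\|^2+x^\top\Gamma x$ changes by $-2x_v(\Gamma x)_v$. Summing over $v$ gives $\frac d{dt}\E\Psi=-2e_a(t)$.

Initially $\Psi=2$, and $\Psi$ is never negative. Hence $\int_0^\infty e_a(t)\,dt\le1$. Projections do not increase norms, so $e_a$ is non-increasing and $te_a(t)\le1$.
\end{proof}

\subsection{Averaging over windows}\label{ss:average}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $\omega$ be the schedule, and let $w_1w_2\cdots$ be its word. Recall that $Z_0\sim\cN(z,\Xi)$. Couple the trajectory to a stationary one with the same clocks and noise, started at $Z_0-z+Z'$. Here $Z'\sim\cN(0,\Id-\Xi)$ is independent of everything else. Let $\nu_j=\E[F_j\mid\omega]$, and let $\mu_j$ be the same conditional expectation for the stationary trajectory.

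Put $q=20kL/\eta$. Call a block \emph{good} if its window has at most $q$ updates at vertices of $A$. Then
\begin{equation}\label{eq:four}
\wh F-\overline F=\frac1m\sum_{j\text{ good}}(F_j-\nu_j)+\frac1m\sum_{j\text{ good}}(\nu_j-\mu_j)+\frac1m\sum_{j\text{ bad}}(F_j-\mu_j)+\frac1m\sum_j(\mu_j-\overline F).
\end{equation}
We show that each term has magnitude at most $\eta/4$, except with probability $2e^{-cm/\Lambda}$ for an absolute constant $c>0$. This proves the theorem when $C_0$ is large.

\paragraph{First term.}
Condition on $\omega$. By Cauchy--Schwarz, the increments in a good window are a $\sqrt q$-Lipschitz function of the jumps at $A$ in that window. The windows are disjoint, so $\frac1m\sum_{j\text{ good}}F_j$ is an $\ell\sqrt{q/m}$-Lipschitz function of the vector of all jumps. That vector has covariance at most $4\,\Id$ by Lemma~\ref{lem:jumps}. Since $\ell^2q\le20\Lambda\eta^2$, Fact~\ref{fact:gauss} gives the claim.

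\paragraph{Second term.}
Let $g_i=P_{w_1}P_{w_2}\cdots P_{w_{i-1}}u_{w_i}$, where now earlier positions stand on the left. By \eqref{eq:update}, the $i$th jumps of the two trajectories differ by $\ip{g_i}{Z'-z}$. Given $\omega$, this difference has second moment at most $\ip{g_i}{z}^2+\|g_i\|^2$.

If the projections $P_{w_1},P_{w_2},\ldots$ are applied to $z$ in turn, the $i$th lowers the squared norm by exactly $\ip{g_i}{z}^2$. Therefore $\sum_i\ip{g_i}{z}^2\le\cE$. Also $\|g_i\|\le\|g_i'\|$, where $g'_i$ omits the projections that precede the block containing update $i$.

Let $b_j$ and $c_j$ be the sums of $\|g_i'\|^2$ and of $\ip{g_i}{z}^2$, respectively, over the updates at $A$ in window $j$. For a good block,
\[
|\nu_j-\mu_j|\le\min\big\{2,\ \ell\sqrt{qb_j}\big\}+\ell\sqrt{qc_j}.
\]
The average over $j$ of the last summand is at most $\ell\sqrt{q\cE/m}\le\eta\sqrt{20/C_0}$.

The variables $b_j$ are i.i.d. Given an update at time $t$ within a block, the earlier updates of the block, read backward, form a Poisson schedule of duration $t$. So Lemma~\ref{lem:decay} gives
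\[
\E b_j=\sum_{a\in A}\int_s^{s+L}e_a(t)\,dt\le kL/s .
\]
The bounded i.i.d.\ variables $\min\{2,\ell\sqrt{qb_j}\}$ therefore have mean at most $\ell\sqrt{qkL/s}\le\eta\sqrt{20/C_0}$. Hoeffding's inequality gives the claim.

\paragraph{Third term.}
The blocks are bad independently, each with probability at most $\eta/20$ by Markov's inequality. A bad block contributes at most $2/m$. Hoeffding's inequality applies again.

\paragraph{Fourth term.}
Given $\omega$, the stationary trajectory has law $\cN(0,\Id)$ at the start of every window, because each update preserves this law. Thus $\mu_j$ depends only on the schedule inside window $j$. The $\mu_j$ are i.i.d.\ in $[-1,1]$ with mean $\overline F$, and Hoeffding's inequality completes the proof.
\end{proof}

\subsection{Rough normalization}\label{ss:scale}

Multiplying $Y_a$ by a constant $\beta>0$ gives the trajectory of a model with the same $\Gamma$, the same energy, and scale $\beta\sigma_a$. We use this to move the unknown scales into a known range.

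\begin{lemma}\label{lem:scale}
Let $L\ge1$ be a multiple of $\tau$, and put $\kappa=(2000L^2\sqrt{2L})^{-1}$. From the snapshots of a vertex $a$ over time $\poly(L)(\cE+\log(2/\delta))$, one can compute an integer power of two $\beta_a$ such that $\beta_a\sigma_a\in[\kappa,2]$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $c=1/(2000L^2)$, and let $\Delta$ be a stationary increment of $X_a$ over time $L$. By Lemma~\ref{lem:moments} and the Paley--Zygmund inequality, $\Prob[\Delta^2\ge1/2]\ge1/(384L^2)$. Therefore
\[
\E\min\{1,|\Delta|\}\ge3c,\qquad\E\min\{1,\kappa|\Delta|\}\le\kappa\sqrt{2L}=c .
\]
Let $D_j$ be the increment of $Y_a$ over the $j$th window, and let $f(\beta)=\frac1m\sum_j\min\{1,\beta|D_j|\}$. Theorem~\ref{thm:conc}, applied twice with accuracy $c/2$, gives $f(\kappa/\sigma_a)<2c<f(1/\sigma_a)$ with probability at least $1-\delta$. Since $f$ is non-decreasing, the least power of two with $f(\beta)\ge2c$ works. It can be found by sorting the $|D_j|$.
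\end{proof}

On the success event, $\beta_a$ belongs to a deterministic list of $O(\log(2/\kappa))$ values. We can therefore reuse the same data after rescaling. For a statistic of $k$ coordinates, we take a union bound over the $O(\log(2/\kappa))^k$ possible rescalings. We do this below without further comment.

\section{Main Algorithm}

We now prove Theorems~\ref{thm:ident}, \ref{thm:local} and~\ref{thm:global}, in that order.

\subsection{Identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Take $A=O$, and suppose that all snapshot statistics of the two models agree. Lemma~\ref{lem:continue}, applied to constant sequences, gives $\phi_\Gamma(t,\lambda)=\phi_{\wt\Gamma}(t,\lambda)$ for all $t$ and all rational $\lambda$. Pad the smaller matrix so that the sizes agree. By Lemma~\ref{lem:extract}, the sets of observed covariances agree for every word length.

Take $h$ larger than both sizes. Then the balls of radius $h$ are exactly the original vertex sets. Theorem~\ref{thm:word} gives $\sigma=\wt\sigma$ on $O$ and $\wt\Gamma_{\pi(u)\pi(v)}=s_us_v\Gamma_{uv}$, with $\pi$ and $s$ trivial on $O$. The models are thus equivalent, with $c_v=s_v\sigma_v/\wt\sigma_{\pi(v)}$.

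Consequently, inequivalent models differ in some snapshot statistic, say by $3\eta>0$. That statistic is the stationary mean of the cosine of a fixed linear function of the observed increments. Apply Theorem~\ref{thm:conc} to both models, with a common idle time. As $m\to\infty$, this gives tests whose error probabilities tend to zero under both models. The two laws therefore have total variation distance $1$.
\end{proof}

\subsection{Learning a neighborhood}

Let $L_0$ be the least multiple of $\tau$ that is at least $1$, and let $\kappa$ be given by Lemma~\ref{lem:scale} with $L=L_0$. Take $\mathcal L$ and $\eta$ from Theorem~\ref{thm:stable}. We may assume $\eta<1$.

Fix a finite set of points that covers $[-1,1]^{\mathcal L}$ to within $\eta/4$ in the maximum norm. For each point, choose a model in $\mathcal M$ whose vector $(\phi(\lambda))_{\lambda\in\mathcal L}$ is within $\eta/2$ of it, if there is one, and store the matrix of its ball of radius $h$. This finite table depends only on the fixed parameters. The algorithm is as follows.

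\begin{quote}
\textbf{LearnBall$(A)$}
\begin{enumerate}[itemsep=0pt]
\item Rescale each coordinate in $A$ using Lemma~\ref{lem:scale}.
\item For each $\lambda\in\mathcal L$, estimate $\phi(\lambda)$ by averaging the corresponding cosine over blocks.
\item Round the vector of estimates to the nearest point of the cover, and return the stored matrix.
\end{enumerate}
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If Step~1 succeeds, the rescaled model belongs to $\mathcal M$. As a function of the normalized increments, the cosine for $\lambda$ is then $2\|\lambda\|$-Lipschitz. All parameters in Theorem~\ref{thm:conc} are therefore bounded by constants. So for a suitable $C$, with probability at least $1-\delta$, Step~1 succeeds and all estimates in Step~2 have error at most $\eta/4$.

On this event, the true vector of statistics is within $\eta/2$ of the rounded point. The table therefore has an entry at that point, and the statistics of the stored model are within $\eta$ of the true ones. By Theorem~\ref{thm:stable}, the output is an $\eps$-copy. Step~1 takes $O(N\log N)$ operations and the remaining steps take $O(N)$.
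\end{proof}

\subsection{Gluing the neighborhoods}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We may assume that $\eps\le\rho/4$ and $\eps<\alpha$. We call LearnBall $O(n^2)$ times, each with failure probability a sufficiently small multiple of $\delta/n^2$. The sets $A$ below have size at most $2(d+1)^h$. Each satisfies $B_h(A)\subseteq B_{2h}(o)\cup B_{2h}(o')$ for some $o,o'$. Thus (R2) supplies the hypothesis of Theorem~\ref{thm:local}.

First run LearnBall on $\{o,o'\}$ for every pair of observed vertices. The output shows whether $o'\in B_h(o)$, so we learn the sets $O_o=O\cap B_h(o)$.

Next, for every pair $o,o'$, including $o=o'$, run LearnBall on $O_o\cup O_{o'}$. If the first round succeeded, these sets are deterministic, so the union bound covers these calls too. From now on assume that all calls succeed. In each output, keep the vertices within distance $h$ of $o$ or $o'$, and call the result $H_{oo'}$. It is an $\eps$-copy of $\Gamma[B_h(o)\cup B_h(o')]$, under an unknown bijection $f_{oo'}$ and unknown signs.

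\paragraph{Matching vertices.}
By exhaustive search, find a graph isomorphism $g$ from $H_{oo}$ onto the ball of radius $h$ around $o$ in $H_{oo'}$ that fixes $O_o$ and changes absolute weights by at most $2\eps$. One exists, namely $f_{oo'}^{-1}f_{oo}$. For any such $g$, the map $f_{oo'}gf_{oo}^{-1}$ is an automorphism of $B_h(o)$ that fixes $O_o$ and changes absolute weights by at most $4\eps\le\rho$. By (R3) it is the identity, so $g=f_{oo'}^{-1}f_{oo}$. Match $H_{o'o'}$ into $H_{oo'}$ in the same way.

For every $x\in H_{oo}$ and $x'\in H_{o'o'}$, we now know whether they represent the same vertex. If they do not, we know whether they are adjacent. By (R1) every vertex is represented, so this determines the graph.

\paragraph{Matching signs.}
Since $\eps<\alpha$, the estimation error does not change the sign of any edge weight. The relative sign of a vertex $x$ in $H_{oo}$ and its image in $H_{oo'}$ is $+1$ for $x=o$. For every other $x$, it can be found by comparing edge signs along a path from $o$ to $x$.

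Choose one representative for each vertex. For representatives $x\in H_{oo}$ and $x'\in H_{o'o'}$, output the corresponding entry of $H_{oo'}$, multiplied by the two relative signs. This is an $\eps$-copy of $\Gamma$ relative to $O$.

Every $H_{oo'}$ has bounded size, so the gluing takes $O(n^2)$ operations. The calls to LearnBall dominate the running time.
\end{proof}

\section{Learning Without Hidden Variables}

In this section $O=V$, and we prove Theorem~\ref{thm:full}. The algorithm applies neighborhood regression \cite{MB06} to increments. Section~\ref{ss:cov} estimates their covariance, and Section~\ref{ss:edges} gives the edge test.

Let $L$ be the least multiple of $\tau$ that is at least $18(d+2)/\alpha^2$. Rescale every coordinate by Lemma~\ref{lem:scale}, so that $\sigma_v\in[\kappa,2]$ for all $v$. Set
\[
R=\frac{2(d+1)}\kappa,\qquad\eta=\frac{2\kappa^2}{3R^2L},\qquad B=\frac{460L^{3/2}}\eta .
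\]
All of $L$, $1/\kappa$, $R$, $1/\eta$ and $B$ are polynomial in $d$, $1/\alpha$ and $1+\tau$.

\subsection{Estimating the covariance}\label{ss:cov}

Let $D=Y^{(L)}-Y^{(0)}$ at stationarity. Its covariance $S$ has entries $S_{uv}=\sigma_u\sigma_vG_{uv}$, with $G$ as in Lemma~\ref{lem:moments}. Let $\chi$ clip each coordinate to $[-B,B]$. Let $\wh S$ be the average of $\chi(D^{(j)})\chi(D^{(j)})^\top$ over the blocks, where $D^{(j)}$ is the increment of $Y$ over the $j$th window. Note that $\wh S\succeq0$.

\begin{lemma}\label{lem:cov}
With a trajectory of the length stated in Theorem~\ref{thm:full}, with probability at least $1-\delta$, the rescaling succeeds and $|\wh S_{uv}-S_{uv}|\le\eta$ for all $u,v$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:moments}, $\E D_v^2\le8L$ and $\E(D_v-\chi(D_v))^2\le\E D_v^4/B^2\le1536L^2/B^2$. By Cauchy--Schwarz,
\[
|\E[\chi(D_u)\chi(D_v)]-S_{uv}|\le2\sqrt{8L}\cdot40L/B\le\eta/2 .
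\]
The function $\chi(D_u)\chi(D_v)/B^2$ takes values in $[-1,1]$ and is $4$-Lipschitz in the normalized increments. Apply Theorem~\ref{thm:conc} with accuracy $\eta/(2B^2)$. A union bound over the pairs $u,v$ and over the calls to Lemma~\ref{lem:scale} finishes the proof.
\end{proof}

\subsection{Edge detection}\label{ss:edges}

For each vertex $v$, find a feasible point $b^v$ that solves the convex program
\[
\min\big\{b^\top\wh Sb\ :\ b_v=1,\ \|b\|_1\le R\big\}
\]
to within additive error $\eta$. Declare $\{u,v\}$ an edge if $b^v_ub^u_v>\alpha^2/4$.

\begin{lemma}\label{lem:regress}
On the event of Lemma~\ref{lem:cov}, $|\sigma_ub^v_u/\sigma_v-\Gamma_{uv}|\le\alpha/3$ for all $u\ne v$.
\end{lemma}
\begin{proof}
Fix $v$. For a vector $b$, define $\beta$ by $\beta_u=\sigma_ub_u/\sigma_v$, so that $b^\top Sb=\sigma_v^2\,\beta^\top G\beta$. Let $b^*$ be the vector that corresponds to $\beta=\Gamma e_v$. It is feasible, because $|\Gamma_{uv}|\le1$ and $\sigma_v/\sigma_u\le2/\kappa$. By Lemma~\ref{lem:moments}, $(\Gamma e_v)^\top G(\Gamma e_v)\le2\Gamma_{vv}=2$.

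On feasible vectors, the quadratic forms of $S$ and $\wh S$ differ by at most $\eta R^2$. So the vector $\beta$ corresponding to $b^v$ satisfies
\[
\beta^\top G\beta\le2+3\eta R^2/\kappa^2=2+2/L .
\]
Let $M=\Gamma+\Id/L$. Lemma~\ref{lem:moments} gives $\beta^\top M^{-1}\beta\le1+1/L$. Since $\beta_v=1$,
\[
(\beta-Me_v)^\top M^{-1}(\beta-Me_v)=\beta^\top M^{-1}\beta-2+M_{vv}\le2/L .
\]
The absolute row sums of $M$ are at most $d+2$, so $\|M\|\le d+2$. Hence $\|\beta-Me_v\|^2\le2(d+2)/L\le\alpha^2/9$. Finally, $M_{uv}=\Gamma_{uv}$ for $u\ne v$.
\end{proof}

\paragraph{Putting the edge test together.}
\begin{proof}[Proof of Theorem~\ref{thm:full}]
Work on the event of Lemma~\ref{lem:cov}. The scales cancel in the product $b^v_ub^u_v$. By Lemma~\ref{lem:regress}, it is a product of two numbers that are each within $\alpha/3$ of $\Gamma_{uv}$. If $\Gamma_{uv}=0$, the product is at most $\alpha^2/9$. If $|\Gamma_{uv}|\ge\alpha$, the two numbers have the same sign and the product is at least $4\alpha^2/9$. The threshold $\alpha^2/4$ separates these cases. The algorithm computes $\wh S$ and solves $n$ convex quadratic programs to inverse polynomial accuracy, so it runs in polynomial time.
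\end{proof}

\end{document}
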